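# A Short Proof that Conservative Inference in Deterministic Probabilistic Circuits is coNP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are missing not at random, a cautious classifier prefers one class to another only if it is more probable under every imputation. Villanueva Llerena, Mauá and Antonucci showed that comparing the associated worst-case margin with a threshold is coNP-complete for smooth, decomposable and deterministic probabilistic circuits. Their reduction uses irrational weights and refers to another paper for the rounding argument. We give a short, complete proof from satisfiability. It uses only the weights 1 and 2, and its correctness comes down to the inequality $\mathtt A\ge 1\ge\mathtt B$. It also establishes hardness at threshold zero, which is the dominance test itself. The linear-time results that accompany the hardness theorem are not correct as printed. We give counterexamples and prove corrected versions.

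**Keywords:** probabilistic circuits · missing data · conservative inference rule · computational complexity.

## 1 Introduction

This note gives an elementary proof that worst-case reasoning about missing features is coNP-complete in deterministic probabilistic circuits.

If nothing is known about why a feature is missing, averaging over its values is not justified. The conservative inference rule [5, 14] instead discards a class only when some other class beats it under all imputations. Applying the rule is NP-hard in Bayesian networks [1]. Villanueva Llerena, Mauá and Antonucci [13] studied it in probabilistic circuits, a family of models that includes Generative Decision Trees [3]. Their Theorem 1 states that thresholding the worst-case margin between two classes is coNP-complete, even for deterministic circuits. Their Theorems 2 and 3 propose linear-time algorithms for class-factorized circuits.

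The only proof of the hardness theorem that we know is the one in [13]. It rescales an instance of subset sum, encodes it in the exponents of two product distributions, and tunes a convex function so that its minimum detects a solution. The resulting weights are irrational. They must therefore be rounded, with an error below the gap between positive and negative instances. For this step the reader is referred to the proof of Theorem 5 in [8].

Our proof needs no exponentials, convexity, rounding or gap estimate, and its only outside ingredient is the NP-completeness of 3-SAT. Each clause receives private copies of its variables. One class checks the clauses, and the other checks that the copies agree. This way of splitting a formula is classical: it goes back at least to the containment problem for free program schemes studied by Fortune, Hopcroft and Schmidt [6], and it is familiar from hardness results for multiplying circuits (see [10, 11]). Our contribution is to apply it to the margin, with weights that turn satisfiability into a tie between the classes. This proves the whole theorem, and also gives hardness for bounded weights and threshold zero.

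We then turn to the two algorithmic theorems. These cannot be proved as printed, so we prove corrected versions under the property that the argument in [13] actually invokes. The method combines standard traversals of deterministic circuits: optimization [9, 12], sign-dependent propagation of bounds [8, 13], and model counting [4]. The hardness proof, placed after the conclusion, does not depend on this material.

## 2 Probabilistic Circuits and Class Factorization

All variables take finitely many values, and $[\![X=x]\!]$ is the indicator of $X=x$. A *probabilistic circuit* (PC) $\mathtt M$ is a rooted acyclic directed graph with indicators at its leaves and sums or products at its other nodes. We write $\mathtt M_i$ for the function computed at node $i$. A product node computes $\prod_j\mathtt M_j$ over its children $j$. A sum node computes $\sum_j w_{ij}\mathtt M_j$, with rational weights $w_{ij}\ge0$. As in [13], the weights need not add up to one, and the distribution represented is proportional to the function at the root.

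The *scope* of a node is the set of variables occurring at or below it. A PC is

- *smooth* if all children of a sum node have the same scope;
- *decomposable* if the children of a product node have pairwise disjoint scopes;
- *deterministic* if no realization makes two children of a sum node nonzero.

These properties are promises on the input. When they hold, induction shows that each node evaluates to zero or to a product of weights of distinct arcs. Exact evaluation thus takes polynomial time in the bit model. By *linear time* we mean, as usual for circuits, a number of arithmetic operations and comparisons linear in the number of arcs.

Let $Y$ be the class variable, $\mathbf X$ the features, and $y',y''$ two distinct classes. In [13], a PC is called *class-factorized* if every parent of an indicator of $Y$ has scope $\{Y\}$. That definition is used there to claim the following property, to which we give its own name. A deterministic PC is *feature-deterministic* if, for every sum node with scope other than $\{Y\}$ and every $\mathbf x$,

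$$
\text{at most one child } j \text{ has }\ \mathtt M_j(y',\mathbf x)+\mathtt M_j(y'',\mathbf x)>0. \tag{1}
$$

In words, the features alone select the child.

The intended models have this property. In a class-factorized Generative Decision Tree [3], each cell of the decision tree carries the product of a class distribution and a feature model, both of which we take to be deterministic. A sum node involving both $Y$ and features is then a decision node, and its children are supported on disjoint regions of the feature space. At sum nodes that do not involve $Y$, condition (1) is ordinary determinism.

## 3 Hard and Tractable Conservative Inference

Split the features into an observed part $\mathbf O$, with value $\mathbf o$, and a missing part $\mathbf U$. The *margin* of $y'$ over $y''$ is

$$
\delta_{\mathtt M,\mathbf o}(y',y'')=\min_{\mathbf u}\,\bigl[\mathtt M(y',\mathbf o,\mathbf u)-\mathtt M(y'',\mathbf o,\mathbf u)\bigr], \tag{2}
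$$

abbreviated to $\delta$. Class $y'$ *dominates* $y''$ when $\delta>0$, and the conservative inference rule returns the classes that are not dominated. The first sentence of the next result is Theorem 1 of [13], and the second strengthens it.

**Theorem 1.** *It is coNP-complete to decide whether $\delta_{\mathtt M,\mathbf o}(y',y'')>\rho$, where the input consists of a smooth, decomposable and deterministic PC $\mathtt M$, an observation $\mathbf o$, classes $y',y''$ and a rational $\rho$. Hardness holds already for $\rho=0$ and tree-shaped PCs of constant depth, with binary variables and weights in $\{1,2\}$.*

The proof follows the conclusion.

Theorem 2 of [13] asserts that a certain recursion computes $\delta$ in class-factorized, tree-shaped, deterministic PCs. Both its hypothesis and its recursion need repair.

For the hypothesis, replace each leaf $[\![Y=y]\!]$ of a hard instance by the sum $1\cdot[\![Y=y]\!]+0\cdot[\![Y=\bar y]\!]$, where $\bar y$ is the other class. The circuit becomes class-factorized, remains tree-shaped and deterministic, and keeps its margin. So under the literal definition no polynomial-time algorithm exists unless P = NP. We assume (1) instead.

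For the recursion, let $\mathtt Q=\frac23[\![Y=y']\!]+\frac13[\![Y=y'']\!]$ and consider the feature-deterministic circuits

$$
\mathtt Q\cdot\bigl(\tfrac13[\![U=0]\!]+\tfrac23[\![U=1]\!]\bigr)
\qquad\text{and}\qquad
\tfrac12\,\mathtt Q\cdot[\![U=0]\!]+\tfrac12\,\mathtt Q\cdot[\![U=1]\!].
$$

The first has margin $1/9$. Equations (4)–(6) of [13] return $-1/9$, or $2/9$ if they are handed the true margin of $\mathtt Q$. The second has margin $1/6$, although both children of its root have margin $0$. Hence the margin of a sum node is not the least weighted margin of its children.

The remedy is to propagate only nonzero values, and to count them. With a linear change in size, assume that every product has exactly two children. For each node $i$ put

$$
D_i(\mathbf u)=
\begin{cases}
\mathtt M_i(y',\mathbf o,\mathbf u)-\mathtt M_i(y'',\mathbf o,\mathbf u)&\text{if $Y$ is in the scope of $i$,}\\
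\mathtt M_i(\mathbf o,\mathbf u)&\text{otherwise.}
\end{cases}
$$

Here $\mathbf u$ ranges over the realizations of the missing features in the scope of $i$. If there are no such features, there is a single empty realization. Let $V_i$ be the multiset of nonzero values of $D_i$, counted once per realization, and let $n_i=|V_i|$.

*Feature leaves and nodes with scope $\{Y\}$.* A feature leaf has $V_i=\emptyset$ if it contradicts $\mathbf o$, and $V_i=\{1\}$ otherwise. At a node with scope $\{Y\}$, the function $D_i$ is a constant, and $V_i$ consists of that constant unless it is zero. Evaluating these nodes at $y'$ and at $y''$ gives all the constants.

*Other sum nodes.* By smoothness, $D_i=\sum_jw_{ij}D_j$ on a common domain. By (1), at most one term is nonzero at each point. Hence

$$
V_i=\biguplus_{j:\,w_{ij}>0}w_{ij}V_j,\qquad n_i=\sum_{j:\,w_{ij}>0}n_j. \tag{3}
$$

*Product nodes.* The children $j,k$ have disjoint scopes, so at most one of them involves $Y$. Thus $D_i=D_jD_k$, and the two factors have independent arguments. Hence

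$$
V_i=V_jV_k=\{st:s\in V_j,\ t\in V_k\},\qquad n_i=n_jn_k. \tag{4}
$$

*The root.* Let $r$ be the root and $N$ the number of realizations of $\mathbf U$. The function $D_r$ vanishes somewhere exactly when $n_r<N$. Therefore

$$
\delta=
\begin{cases}
\inf V_r&\text{if } n_r=N,\\
\inf\,(V_r\cup\{0\})&\text{if } n_r<N.
\end{cases} \tag{5}
$$

It suffices to store $n_i$ and, when $n_i>0$, the two extremes of $V_i$. In (3), these are found among the scaled extremes of the children. In (4), they are found among the four products of extremes, because $st$ is linear in each argument. The work per arc is constant, which proves the following result. Note that the circuit need not be a tree.

**Theorem 2.** *Equations (3)–(5) yield $\delta_{\mathtt M,\mathbf o}(y',y'')$ in linear time for every smooth, decomposable and feature-deterministic PC.*

## 4 Interval-Valued Weights

Missing training data are handled in [13] by *credal* PCs [8]. The weights of each sum node $i$ vary, independently of those of other nodes, over a nonempty set

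$$
K_i=\Bigl\{\mathbf w_i:\ 0\le\underline w_{ij}\le w_{ij}\le\overline w_{ij},\ \ \textstyle\sum_jw_{ij}=1\Bigr\}.
$$

The minimum in (2) now also runs over all admissible weights $\mathbf w$. The two circuits displayed in Section 3, read with one-point intervals, are counterexamples to Theorem 3 of [13] as printed. The same repair applies.

Suppose that the circuit is a smooth and decomposable tree, and is feature-deterministic for every admissible $\mathbf w$. A node that is positive at some realization under $\mathbf w$ remains so under $(\mathbf w+\mathbf w')/2$, which is admissible if $\mathbf w$ and $\mathbf w'$ are. So determinism and (1) hold even when different children are evaluated with different admissible weights.

Call $\mathbf u$ *live* at node $i$ if $D_i(\mathbf w,\mathbf u)\ne0$ for some admissible $\mathbf w$. Let $n_i$ count the live realizations, and let $V_i$ be the set of nonzero values of $D_i$ as both arguments vary. We store $n_i$ and, when it is positive, $\inf V_i$ and $\sup V_i$.

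*Feature leaves and product nodes.* Nothing changes, since the children of a product share neither variables nor weights.

*Nodes with scope $\{Y\}$.* The admissible weights form a compact convex set, so the range of $D_i$ is an interval $[a_i,b_i]$. At a leaf, $a_i=b_i\in\{1,-1,0\}$. At a sum node, the subtrees can be optimized separately, giving

$$
a_i=\min_{\mathbf w_i\in K_i}\sum_jw_{ij}a_j,\qquad b_i=\max_{\mathbf w_i\in K_i}\sum_jw_{ij}b_j.
$$

To solve either problem, start from the lower bounds and assign the remaining mass to the best coefficients first, up to the upper bounds. By determinism, at most one child is ever positive at $y'$ and at most one at $y''$. So at most two coefficients are nonzero, and ordering the children takes linear time. If $a_i=b_i=0$, then $n_i=0$. Otherwise $n_i=1$, $\inf V_i=a_i$ and $\sup V_i=b_i$.

*Other sum nodes.* The weight $w_{ij}$ varies independently of $D_j$ over the interval

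$$
W_{ij}=\Bigl[\max\Bigl(\underline w_{ij},\,1-\sum_{k\ne j}\overline w_{ik}\Bigr),\ \min\Bigl(\overline w_{ij},\,1-\sum_{k\ne j}\underline w_{ik}\Bigr)\Bigr].
$$

Each interval takes constant time to compute from the totals of the lower and upper bounds at $i$. No realization is live at two children, so (3) becomes

$$
V_i=\bigcup_{j:\,W_{ij}\neq\{0\}}\bigl(W_{ij}\setminus\{0\}\bigr)V_j,\qquad n_i=\sum_{j:\,W_{ij}\ne\{0\}}n_j. \tag{6}
$$

The infimum and supremum of each nonempty term are again among four products of extremes.

*The root.* A realization that is not live contributes only the value $0$. For a live one, the values of $D_r$ form an interval other than $\{0\}$, and deleting $0$ does not change the infimum of such an interval. Thus (5) still holds, and we have proved:

**Theorem 3.** *Equations (4)–(6), with the base cases above, yield the margin in linear time for every smooth, decomposable, tree-shaped credal PC that is feature-deterministic for all admissible weights.*

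## 5 Conclusion

Conservative inference in deterministic circuits is hard for a combinatorial reason: two classes may group the same features in different ways, one by clause and the other by variable. No numerical encoding is needed. When the features alone select the children of sum nodes, this construction is ruled out, and three numbers per node determine the margin.

## Proof of Theorem 1

A negative answer is certified by a completion $\mathbf u$ with $\mathtt M(y',\mathbf o,\mathbf u)-\mathtt M(y'',\mathbf o,\mathbf u)\le\rho$, which two evaluations of the circuit verify. So the problem is in coNP.

For hardness we use 3-SAT, which is NP-complete [7]: decide whether a conjunction $\varphi$ of clauses, each on at most three variables, is satisfiable. Write $v\in C$ when the variable $v$ occurs in the clause $C$. For each such pair, create a missing binary feature $U_{vC}$, the *copy* of $v$ in $C$. No feature is observed, and $Y$ has the two values $y',y''$. For an assignment $a$ to the variables of $C$, let $w_{Ca}=1$ if $a$ satisfies $C$, and $w_{Ca}=2$ otherwise. Define

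$$
\mathtt A=\prod_{C}\ \sum_{a}w_{Ca}\prod_{v\in C}[\![U_{vC}=a_v]\!],
\qquad
\mathtt B=\prod_{v}\ \sum_{b\in\{0,1\}}\ \prod_{C\ni v}[\![U_{vC}=b]\!],
$$

$$
\mathtt M=[\![Y=y']\!]\cdot\mathtt A+[\![Y=y'']\!]\cdot\mathtt B .
$$

This expression is a tree of constant depth with weights in $\{1,2\}$. Its size is linear in that of $\varphi$, since a clause has at most eight assignments. The factors of each product involve disjoint variables. The terms of each sum involve the same variables, and any two of them demand different values of some variable. So $\mathtt M$ is decomposable, smooth and deterministic.

For every completion $\mathbf u$,

$$
\mathtt M(y',\mathbf u)=\mathtt A(\mathbf u)\ \ge\ 1\ \ge\ \mathtt B(\mathbf u)=\mathtt M(y'',\mathbf u).
$$

The first inequality is tight exactly when each clause is satisfied by its own copies. The second is tight exactly when all copies of each variable agree. Some $\mathbf u$ makes both tight if and only if $\varphi$ is satisfiable. Hence $\delta>0$ if and only if $\varphi$ is unsatisfiable. $\square$

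*Remark.* The instances of [13] have one property that is not part of the theorem: the features are independent given the class. With positive weights, such instances are easy at $\rho=0$, because the ratio of the two class probabilities can be minimized one feature at a time. Their hardness for general $\rho$ can also be obtained without rounding. We keep the parabola of [13] but start from *subset product*, whose counting version is used in [2] to compare product distributions. Given positive integers $z_1,\dots,z_n,t$, it is NP-complete to decide whether $p(\mathbf u)=\prod_i z_i^{u_i}$ equals $t$ for some $\mathbf u\in\{0,1\}^n$ [7, p. 224]. In the circuit

$$
[\![Y=y']\!]\prod_i\bigl([\![U_i=0]\!]+z_i^2[\![U_i=1]\!]\bigr)
+2t\,[\![Y=y'']\!]\prod_i\bigl([\![U_i=0]\!]+z_i[\![U_i=1]\!]\bigr),
$$

the difference between the classes is $p^2-2tp=(p-t)^2-t^2$. So $\delta>-t^2$ exactly when no such $\mathbf u$ exists.
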